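# How Many Price Paths Does an Ascending Vickrey Auction Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bikhchandani and Ostroy describe the ascending Vickrey auction for one good as a single path of *unit prices*: each buyer faces his own price for each successive unit, and no such price falls. We ask how many of these paths per buyer are needed, in the worst case, when there are several goods and $B$ buyers with bounded integer strong substitutes valuations. For two goods one path suffices, although linear prices require $B-1$. For three goods the number is of order $\sqrt B$, up to factors logarithmic in the supply and the values. For four or more goods it is exactly $B-1$, so nonlinear and non-anonymous unit prices save nothing over Ausubel's parallel linear auctions. With linear prices, a fixed number $K\ge2$ of goods and at most $L$ units, the number is of order $\min\{B,L^{1-1/K}\}$.

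JEL Classification Numbers: C62, D44, D82.

Keywords: multi-object auctions, Vickrey payments, strong substitutes, nonlinear prices, majority tournaments.

## 1 Introduction

An English auction finds the Vickrey payment for one object with a single rising price. Ausubel (2004) showed that one rising price also serves for many units of one good, provided marginal utilities diminish. Bikhchandani and Ostroy (2006) explain his auction as a primal-dual algorithm. In their account, a buyer faces one price for his first unit, another for his second, and so on, and each of these rises at rate zero or one. We call these *unit prices*. They are nonlinear and non-anonymous. Bikhchandani and Ostroy propose their analysis as a guide to ascending Vickrey auctions for heterogeneous goods.

When the goods are substitutes, two kinds of extension are known. The first keeps a single path but uses prices that need not be additive across goods. De Vries, Schummer, and Vohra (2007) and Mishra and Parkes (2007) price every package, while Lahaie and Lubin (2025) take lower envelopes of affine functions. The second keeps prices linear but multiplies the paths. Ausubel (2006) runs an auction for each economy obtained by removing one of the $B$ buyers. This can be arranged so that each buyer bids on $B-1$ paths.

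Some concession of this sort is necessary. Gul and Stacchetti (2000) proved that one ascending path of linear anonymous prices cannot always reveal Vickrey payments. Blumrosen and Nisan (2005, 2010) developed the informational model we use, including personalized prices and multiple paths. For substitutes, however, the impossibility results we know of exclude no more than one linear path per buyer. They leave open whether two paths would do, and whether unit prices would restore a single path when there are only a few goods.

We answer both questions for strong substitutes. The table gives the worst-case number of ascending paths per buyer. Utilities are integers, marginal utilities are at most $V$, and $L$ is the total number of units.

| Goods | Linear prices | Unit prices |
|---|---|---|
| 1 | $1$ | $1$ |
| 2 | $B-1$ | $1$ |
| 3 | $B-1$ | $\Omega(\sqrt B)$ and $O(\sqrt B\,\log 2L\,\log 2V)$ |
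| 4 or more | $B-1$ | $B-1$ |

The first row and the sufficiency of $B-1$ paths are Ausubel's. The remaining bounds are proved here. For a fixed number of goods, the lower bounds hold with $L$ and $V$ polynomial in $B$.

Thus one path of the prices used by Bikhchandani and Ostroy carries enough information for two goods, and no bounded number of paths does for three. From four goods on, the per-buyer count of Ausubel's design cannot be reduced by even one path.

The square root comes from majority rule. We construct a buyer who, as unit prices rise, can move from one relevant package to another only if the second has less of a majority of the goods. With four goods, every vote can be made a tie. With three there are no ties, but there are Condorcet cycles, and a path can visit only an acyclic set of packages. Our arrangement of packages, and the bound on its acyclic sets, follow the tournament of Milans, Schreiber, and West (2011). The new step is to realize this tournament in the demand of a strong substitutes buyer. We also borrow the idea of hiding a payment in the value of a package that is never demanded from Gul and Stacchetti, and the idea of lowering isolated values of a substitutes valuation from Hajek (2008).

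Section 2 gives an example and Section 3 the model. The results are developed in Section 4, and their limits are discussed in Section 5. Most proofs are in the appendix.

## 2 An example

**Example 1:** Two units of each of two goods are offered to three buyers. Buyer I values each unit of good 1 at 8 and has no use for good 2. Buyer II is his mirror image. Buyer III has the following utility function $u$.

| | $z_1=0$ | $z_1=1$ | $z_1=2$ |
|---|---|---|---|
| $z_2=0$ | 0 | 7 | **10** |
| $z_2=1$ | 7 | 13 | 15 |
| $z_2=2$ | **10** | 15 | 16 |

It is efficient to give $(2,0)$ to I and $(0,2)$ to II. Their Vickrey payments are the two entries in bold. Either entry can be lowered to 9 without violating the substitutes condition. If III never demands the corresponding package, the change goes unnoticed. An auction that finds both payments must therefore induce III to demand both packages.

At linear prices, III demands $(2,0)$ only if $p_1\le3$ and $p_2\ge5$. He demands $(0,2)$ only if $p_1\ge5$ and $p_2\le3$. No ascending path meets both regions.

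Unit prices remove the difficulty. Charge III 7 for the first unit of either good and 3 for the second. His payoff from $z$ is then $-z_1z_2$. He demands $(2,0)$, $(0,2)$ and the empty package simultaneously, which reveals both payments.

We shall see that unit prices always succeed with two goods, and that the difficulty returns with three.

## 3 Price paths and Vickrey payments

There are buyers $b=1,\dots,B$, with $B\ge2$, and goods $k=1,\dots,K$. The supply is $\omega\in\mathbb Z_+^K$. Write $|z|=\sum_k z_k$ and $L=|\omega|\ge1$. The set of packages is $X=\{z\in\mathbb Z^K:0\le z\le\omega\}$. Let $e_k$ be the $k$th unit vector, and let $e_S=\sum_{k\in S}e_k$. Preferences are quasi-linear, and buyer $b$ values $z$ at $u_b(z)$.

*Unit prices* are nonnegative numbers $q=(q_{k,a})$, where $q_{k,a}$ is the price of the $a$th unit of good $k$. The payoff from $z$ is
$$u_b(z)-\sum_k\sum_{a=1}^{z_k}q_{k,a}.$$
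Its maximum over $X$ is the surplus $\pi_b(q)$, and the maximizers form the demand set $D_b(q)$. Prices are *linear* if $q_{k,a}=p_k$ for all $a$. We then write $\pi_b(p)$ and $D_b(p)$, and use these symbols for any $p\in\mathbb R^K$.

**Assumption 1:** *Each $u_b$ is integer-valued, $u_b(0)=0$, and all marginal utilities $u_b(z+e_k)-u_b(z)$ lie in $[0,V]$, where $V\ge1$ is a known integer. Goods are strong substitutes: if $p\le p'$ and $z\in D_b(p)$, then some $z'\in D_b(p')$ has $|z'|\le|z|$ and has $z'_k\ge z_k$ whenever $p'_k=p_k$.*

The strong substitutes condition (Milgrom and Strulovici 2009) is equivalent to $M^\natural$-concavity; see Murota (2016). It implies submodularity: the marginal utility of one good does not increase with the quantity of another.

Let $F$ be the largest total utility of a feasible assignment, and let $F_{-b}$ be the same quantity without buyer $b$. A *Vickrey outcome* is an efficient assignment $(z_b)$ together with the payments
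$$F_{-b}-\sum_{b'\ne b}u_{b'}(z_{b'}).\tag{1}$$

**Definition:** An *auction* is a finite deterministic procedure that repeatedly chooses a buyer and unit prices, and is told that buyer's whole demand set. Its choices and its outcome may depend on $\omega$, $V$ and all earlier replies. It *uses $r$ paths* if, at every profile, the prices quoted to each buyer can be split into at most $r$ subsequences along each of which no $q_{k,a}$ falls. It is a *Vickrey auction* if sincere replies lead to a Vickrey outcome at every profile satisfying Assumption 1.

Different buyers may face different paths, and payments need not equal final prices. If a buyer's replies must be consistent with some admissible utility function, then a deviation amounts to a misreport in the sealed bid auction. Under that rule, sincere bidding is an ex post equilibrium of every Vickrey auction.

### 3.1 Known properties of substitutes

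We use two groups of published results. For $f:\mathbb Z^K\to\mathbb R$, define
$$c_{kl}(z)=f(z+e_k)+f(z+e_l)-f(z)-f(z+e_k+e_l),$$
where $k=l$ is allowed.

**Proposition 1** (see Moriguchi and Murota 2012; Murota 2016) *Let $K\ge2$. Suppose that at every $z$, and for distinct indices $k,l,m$,*
$$c_{kk}\ge c_{kl}\ge0,\qquad c_{kl}\ge\min\{c_{km},c_{lm}\}.\tag{2}$$
*Then $f$ and its restriction to $X$ are $M^\natural$-concave.*

Next, let $\Pi=\{0,\dots,V\}^K$, and define the dual objectives
$$\Lambda(p)=p\cdot\omega+\sum_b\pi_b(p),\qquad \Lambda_{-b}=\Lambda-\pi_b .$$

**Proposition 2** *Under Assumption 1:*

*(i) Each $\pi_b$ is $L^\natural$-convex on $\mathbb Z^K$, and hence submodular. So are sums of these functions and linear functions. For integer $p$, the set $D_b(p)$ consists of the integer vectors $z$ such that*
$$\pi_b(p)-\pi_b(p+e_S)\le z\cdot e_S\le\pi_b(p-e_S)-\pi_b(p)\quad\text{for all }S,$$
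*and each bound is attained.*

*(ii) $F=\min_\Pi\Lambda$. A vector $p\in\Pi$ is a minimizer if and only if $\omega=\sum_b z_b$ for some $z_b\in D_b(p)$, and any such assignment is efficient. The same holds for $F_{-b}$ and $\Lambda_{-b}$.*

*(iii) Start at a point of $\Pi$ weakly below the least minimizer of an $L^\natural$-convex function on $\Pi$. Repeatedly move from $p$ to the best point $p+e_S\in\Pi$, taking a minimal optimal $S$, until $S$ is empty. This* ascent *ends at the least minimizer.*

*(iv) In fixed dimension, on a box with sides at most $R\ge1$, an $L^\natural$-convex function can be minimized, and an $M^\natural$-concave function maximized, with $O(\log 2R)$ evaluations.*

*(v) A package $z$ is in $D_b(p)$ if no package $z\pm e_k$ or $z+e_k-e_l$ has a higher payoff.*

For (i), (ii) and (v), see Murota (2003, Chapters 6–8 and 11) and Ausubel (2006). For (iii), see Murota, Shioura, and Yang (2016). The two parts of (iv) follow from the scaling algorithms in Murota (2003, Chapter 10) and Tamura (2005).

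## 4 The number of price paths

Our main result is the following.

**Theorem 1** *Let Assumption 1 hold, and fix the number of goods $K$.*

*(i) If $K\le2$, then for all $\omega,V$ some Vickrey auction uses one path of unit prices.*

*(ii) If $K=3$, then for all $\omega,V$ some Vickrey auction uses $O(\sqrt B\,\log2L\,\log2V)$ paths of unit prices. For some $\omega,V$, every Vickrey auction needs more than $\frac12\lfloor\sqrt{B-1}\rfloor$ such paths.*

*(iii) If $K\ge4$, then for some $\omega,V$ every Vickrey auction needs $B-1$ paths of unit prices.*

*(iv) If $K\ge2$, then for some $\omega,V$ every Vickrey auction with linear prices needs $B-1$ paths. For all $\omega,V$, this many linear paths suffice.*

*In each lower bound, $L$ and $V$ are polynomial in $B$.*

We begin with the lower bounds and then construct the auctions.

### 4.1 Packages that cannot share a path

Given a function $u$ and packages $x,x'$ with $x_k<x'_k$, put
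$$\Gamma_k(x,x')=[u(x'_k,x_{-k})-u(x)]-[u(x')-u(x_k,x'_{-k})].$$
The two brackets value the same block of units of good $k$ in different company. Say that $x$ *blocks* $x'$ under $u$ if $\Gamma_k(x,x')>0$ for some $k$ with $x_k<x'_k$.

**Lemma 1** *If a buyer demands $x$ at unit prices $q$ and $x'$ at unit prices $q'\ge q$, then $x$ does not block $x'$ under his utility function.*

We need a strong substitutes buyer for whom many packages block one another. The next lemma lets us design the blocking relation using arbitrary pairwise submodular interactions. Fix $K\ge2$ and let $T=K^2+3$.

**Lemma 2** *Let $g(y)=\sum_{k<l}g_{kl}(y_k,y_l)$ on $\{0,\dots,N\}^K$, where each $g_{kl}$ is integer-valued and submodular. Let $G=\sum_{k<l}\max|g_{kl}|$. Take distinct nonzero points $y^1,\dots,y^n$ of this box, and put $x^i=Ty^i$ and $\omega=\sum_i x^i$. There are a function $u$ on $X$ and an integer $V$, polynomially bounded in $n,N,G$, such that:*

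*(i) The function $u$, and each function $u^i$ obtained by lowering $u(x^i)$ by one, satisfy Assumption 1 with all marginal utilities less than $V$.*

*(ii) If $y^i$ blocks $y^j$ under $g$, then $x^i$ blocks $x^j$ under $u$.*

*(iii) If $G=0$, $i\ne j$ and $|y^i|=|y^j|$, then a buyer with utility $u$ cannot demand both $x^i$ and $x^j$ on one path of linear prices.*

For $n\le B-1$, complete the economy as in Example 1. Buyer $B$ has utility $u$. Buyer $i\le n$ has the separable concave utility $V\sum_k\min\{z_k,x^i_k\}$. Any other buyers have utility zero.

**Lemma 3** *In this economy, every Vickrey auction elicits each of $x^1,\dots,x^n$ in some demand set of buyer $B$.*

It remains to choose the points and the function $g$.

*Linear prices.* Take $n=N=B-1$, all $g_{kl}=0$, and $y^i=(i,n-i,1,\dots,1)$ for $i=1,\dots,n$. By Lemmas 2(iii) and 3, buyer $B$ must bid on $n$ paths. This proves the lower bound in Theorem 1(iv).

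*Four or more goods.* Take $n=N=B-1$ and
$$y^i=(i,i,n-i,n-i,1,\dots,1),\qquad g(y)=-y_1y_2-y_3y_4.$$
If $i<j$, then $\Gamma_1(y^i,y^j)=(j-i)^2$. If $i>j$, then $\Gamma_3(y^i,y^j)=(i-j)^2$. Every package therefore blocks every other. By Lemmas 1 and 2(ii), a path elicits at most one of them. Lemma 3 gives Theorem 1(iii).

*Three goods.* Let $m=\lfloor\sqrt{B-1}\rfloor$, $n=m^2$ and $N=m^2+m$. For each row $i\in\{0,\dots,m-1\}$ and column $j\in\{1,\dots,m\}$, take the point
$$y(i,j)=\big(m(i+1)-j,\;\;m(m-i)-j,\;\;mj+i\big).\tag{3}$$
Define
$$g(y)=-y_1y_2-\Big(2\lfloor y_1/m\rfloor y_3+\mathbf 1\{\lfloor y_1/m\rfloor\equiv y_3\ (\mathrm{mod}\ m)\}\Big)-2\lfloor y_2/m\rfloor y_3.\tag{4}$$

**Lemma 4** *The function (4) meets the hypothesis of Lemma 2. For the resulting $u$, one path of unit prices elicits at most $2m-1$ of the packages $Ty(i,j)$.*

Hence at least $m^2/(2m-1)>m/2$ paths are needed. This is the lower bound in Theorem 1(ii). In all three constructions, $n,N=O(B)$ and $G=O(B^2)$, so $L$ and $V$ are polynomial in $B$.

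### 4.2 What one path can reveal

The auctions below quote integer prices between $0$ and $V+1$. We first record a familiar accounting device.

**Lemma 5** *By inserting and appending queries, without starting a new path, the auctioneer can learn the surplus at every price on a path and the utility of every package demanded on it. Linear paths can be kept linear.*

Let $K=3$. A *staircase* is a lattice path in the rectangle $[0,\omega_1]\times[0,\omega_2]$ of one of two types:

- Type I runs from $(\omega_1,\omega_2)$ to $(0,0)$ by steps $-e_1$ and $-e_2$.
- Type II runs from $(\omega_1,0)$ to $(0,\omega_2)$ by steps $-e_1$ and $+e_2$.

**Lemma 6** *For any staircase, one path of unit prices reveals $u_b(z)$ for every package $z$ whose first two coordinates lie on the staircase. Consequently, any $n$ prescribed values of $u_b$ can be learned with at most $2\sqrt n$ paths.*

An economy with at most two goods is a three-good economy with $\omega_2=0$. One staircase then covers the rectangle, so one path reveals all of $u_b$. This proves Theorem 1(i).

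For three goods, minimize $\Lambda,\Lambda_{-1},\dots,\Lambda_{-B}$ side by side using Proposition 2(iv). Each minimization needs the buyers' surpluses at $O(\log2V)$ linear price vectors. Each surplus can be computed from $O(\log2L)$ values of the buyer's utility function. The linear prices are used only in the calculation and are not quoted.

The work thus falls into $O(\log2L\,\log2V)$ rounds. In each round, each of the $B+1$ minimizations requests at most one value from each buyer. By Lemma 6, a round costs at most $2\sqrt{B+1}$ paths.

This yields every $F_{-b}$ and a minimizer $p$ of $\Lambda$. By Proposition 2(i), a constant number of further evaluations of $\pi_b$ determines $D_b(p)$. Proposition 2(ii) then gives an efficient assignment, with $u_b(z_b)=\pi_b(p)+p\cdot z_b$. The payments (1) follow, which proves the upper bound in Theorem 1(ii).

The last part of Theorem 1 is a rearrangement of Ausubel's (2006) auction. We include its proof to justify the exact count.

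**Lemma 7** *For every $K$, some Vickrey auction uses $B-1$ paths of linear prices.*

*Verification.* The logarithms in Theorem 1(ii) disappear if the outcome has only to be verified. Suppose the auctioneer knows the profile, and must obtain replies such that her outcome is a Vickrey outcome of every profile consistent with them. The proof of Lemma 3 still applies, so the lower bounds stand.

With three goods, she can choose Walrasian prices and assignments for the full economy and for each economy with one buyer removed. By Proposition 2(v), each assigned package is certified by its own utility and those of at most 12 neighbors. A buyer belongs to $B$ of these economies, so $2\sqrt{13B}$ paths suffice. Verification with three goods therefore takes $\Theta(\sqrt B)$ paths in the worst case.

### 4.3 Linear prices with a limited supply

The two-good economy that forces $B-1$ linear paths has on the order of $B^2$ units. No smaller order is possible.

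**Theorem 2** *Fix $K\ge2$. Under Assumption 1, the number of paths needed by a Vickrey auction with linear prices, in the worst case over $V$ and over supplies of at most $L$ units, is*
$$\Theta\big(\min\{B,\;L^{1-1/K}\}\big).$$
*The constants depend only on $K$.*

The upper bound improves on one auction per buyer when buyers are numerous. Removing a buyer who would demand $d$ has the same effect as adding $d$ to the supply. One path can trace a whole chain of such additions, and only a few buyers can have large demands.

## 5 Concluding remarks

In the worst case, the informational value of nonlinear pricing within each good depends sharply on the number of goods. With one good, a linear clock already reveals the Vickrey payments. With two, unit prices replace $B-1$ clocks by one path. With three they achieve roughly a square root, and with four they achieve no saving.

The lower bounds hold for every adjustment rule, primal-dual or otherwise. A single-path Vickrey auction based on demand reports, covering all strong substitutes over three or more goods, must therefore use prices that are not additive across goods or allow some unit price to fall. Our results do not cover the weaker requirement that only package totals rise. Nor do they exclude simple auctions on narrower domains, such as the tiered markets of Davis, Totschnig, and Vetta (2026).

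The auctions of Section 4.2 establish how tight the lower bounds are. We do not claim that they end at a marginal product pricing equilibrium, and the two-good auction reveals the entire utility function. We leave open whether a three-good auction can use $O(\sqrt B)$ paths for all $L$ and $V$.

## 6 Appendix

**Proof of Lemma 1:** Suppose $x_k<x'_k$. Let $Q$ and $Q'$ be the total prices of units $x_k+1,\dots,x'_k$ of good $k$ under $q$ and $q'$. The buyer does not gain by adding these units to $x$ at $q$, or by dropping them from $x'$ at $q'$. Thus
$$u(x'_k,x_{-k})-u(x)\le Q\le Q'\le u(x')-u(x_k,x'_{-k}),$$
and $\Gamma_k(x,x')\le0$. ∎

**Proof of Lemma 2:** The idea is to let different pairs of goods interact at different quantities. Assign distinct numbers $o_{kl}\in\{1,\dots,T-3\}$ to the pairs $k<l$. For an integer $t$, let $\rho_{kl}(t)$ be $\lceil(t-o_{kl})/T\rceil$ truncated to $[0,N]$. Then $\rho_{kl}(Ty)=y$ for $y\in\{0,\dots,N\}$. Also, $\rho_{kl}(t+1)-\rho_{kl}(t)$ is zero or one, and it is one only if $t\equiv o_{kl}\pmod T$.

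On $\mathbb Z^K$, define
$$w(z)=\sum_{k<l}g_{kl}\big(\rho_{kl}(z_k),\rho_{kl}(z_l)\big),$$
$$f(z)=A|z|-C\sum_kz_k^2-|z|^2+M\,[w(z)-w(0)],$$
where $|z|$ still denotes the sum of the coordinates and
$$M=2KT^2N^2+1,\qquad C=4MG+2,\qquad A=2L(C+1)+2MG+1.$$
Let $u$ be the restriction of $f$ to $X$, and let $V=A+2MG+2$. Note that $-G\le w\le G$, and that $w(Ty)=g(y)$ for $y\in\{0,\dots,N\}^K$.

(i) Write $c^w_{kl}$ for the second differences of $w$. Those of $f$ are
$$c_{kl}=2+Mc^w_{kl}\quad(k\ne l),\qquad c_{kk}=2C+2+Mc^w_{kk}.$$
For $k<l$, only the term $g_{kl}$ contributes to $c^w_{kl}(z)$. Its contribution is nonnegative, and it vanishes unless $z_k\equiv z_l\equiv o_{kl}\pmod T$.

Any two of the pairs $kl,km,lm$ share an index and have different offsets. So at least two of $c_{kl},c_{km},c_{lm}$ equal 2, and the third is at least 2. Every second difference of $w$ is at most $4G$ in absolute value, so $c_{kk}-c_{kl}\ge2C-8MG=4$. Thus $f$ satisfies (2).

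Now lower $f$ by one at $x=x^i$. Second differences change only at points $z$ whose coordinates are all congruent to $0$, $-1$ or $-2$ modulo $T$. At these points every off-diagonal entry was 2. After the change, the off-diagonal entries are as follows.

- At $z=x$, all equal 3.
- At $z=x-e_k$, those involving $k$ equal 1 and the others equal 2.
- At $z=x-e_k-e_l$ with $k\ne l$, the entry for the pair $kl$ is 3 and the others equal 2.
- At $z=x-2e_k$, all equal 2.

In each case the entries are nonnegative, and the minimum in every triple is attained at least twice. A diagonal entry falls by at most 2 and an off-diagonal entry rises by at most 1, so $c_{kk}\ge c_{kl}$ persists. By Proposition 1, both $u$ and $u^i$ are $M^\natural$-concave.

For $z,z+e_k\in X$,
$$u(z+e_k)-u(z)=A-C(2z_k+1)-(2|z|+1)+M[w(z+e_k)-w(z)].$$
This lies in $[1,V-2]$, so the marginal utilities of $u^i$ lie in $[0,V-1]$. Both functions vanish at zero, since $x^i\ne0$.

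(ii) Suppose $y^i_k<y^j_k$ and $\Gamma_k(y^i,y^j)\ge1$ under $g$. Put $d=x^j-x^i$. The quantity $\Gamma_k(x^i,x^j)$ is linear in the utility function and vanishes for functions that are additive across goods. The term $Mw$ contributes at least $M$. The term $-|z|^2$ contributes
$$2d_k\sum_{l\ne k}d_l\ge-2KT^2N^2.$$
The total is positive.

(iii) Here $w=0$ and $C=2$. Let $s=|x^i|=|x^j|$. Suppose that $x^i$ is demanded at $p$ and $x^j$ at $p'$. For some $k$ we have $x^j_k\ge x^i_k+T$. Then
$$p_k\ge u(x^i+e_k)-u(x^i)=A-4x^i_k-2s-3,$$
$$p'_k\le u(x^j)-u(x^j-e_k)=A-4x^j_k-2s+3.$$
Hence $p_k-p'_k\ge4T-6>0$. By symmetry, $p'_l>p_l$ for some $l$. The two price vectors are incomparable. ∎

**Proof of Lemma 3:** Suppose an assignment gives a buyer $i\le n$ fewer than $x^i_k$ units of good $k$. Since $\omega=\sum_jx^j$, some unit of that good is unassigned, or is held by a buyer numbered above $n$, or is held by a buyer $j\le n$ in excess of $x^j_k$. Transferring it to $i$ gains $V$ and loses less than $V$. The only efficient assignment therefore gives $x^i$ to each $i\le n$.

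If buyer $i$ is removed, the same argument gives at least $x^j$ to each remaining $j\le n$. The best use of the rest is to give $x^i$ to buyer $B$. So $i$'s Vickrey payment is $u(x^i)$. If $u$ is replaced by $u^i$, the payment is $u(x^i)-1$.

At any prices at which $x^i$ is not demanded under $u$, the functions $u$ and $u^i$ have the same demand set. If $x^i$ were never elicited, the auction would run identically at the two profiles. It would then charge $i$ the wrong amount at one of them. ∎

**Proof of Lemma 4:** The first and last terms of (4) are submodular. For the middle term, $c_{13}=0$ unless $\lfloor y_1/m\rfloor$ increases when $y_1$ increases by one. In that case the product contributes 2 and the indicator contributes at least $-2$. So this term is also submodular.

At the point $y(i,j)$ we have
$$\lfloor y_1/m\rfloor=i,\qquad\lfloor y_2/m\rfloor=m-1-i,\qquad y_3\equiv i\pmod m.$$
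The third coordinates of the $m^2$ points are positive and distinct. Let $y$ and $y'$ be two of the points.

(a) *If they are in different rows and $y_3<y'_3$, then $y$ blocks $y'$.* With $\delta=y'_3-y_3$,
$$\Gamma_3(y,y')=[-2(m-1)\delta+1]-[-2(m-1)\delta-1]=2.$$

(b) *If they are in the same row and $y_3>y'_3$, then $y$ blocks $y'$.* Here $y'_1-y_1=y'_2-y_2=\delta>0$, and the floors agree at the two points. Only the term $-y_1y_2$ contributes, and $\Gamma_1(y,y')=\delta^2$.

Fix a path. For each point $y$ such that $Ty$ is elicited on it, choose a time $t(y)$ at which this happens. By Lemmas 1 and 2(ii), if $y$ blocks $y'$, then $t(y')<t(y)$.

Suppose three elicited points have $y_3<y'_3<y''_3$, with $y$ and $y''$ in one row and $y'$ in another. Then (a) and (b) give $t(y)>t(y')>t(y'')>t(y)$, which is impossible.

List the elicited points by increasing third coordinate. We have shown that the members of each row are consecutive, so the row changes at most $m-1$ times. By (3), the column never decreases along the list. It strictly increases at each step within a row, so there are at most $m-1$ such steps. The list has at most $2m-1$ members. ∎

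**Proof of Lemma 5:** Move between the intended queries by raising one price at a time by one. After the last intended query, continue until all prices equal $V+1$, where the surplus is zero.

When $q_{k,a}$ rises by one, the surplus is unchanged if some previously demanded package has $z_k<a$. Otherwise it falls by exactly one, because payoffs are integers. When a linear price $p_k$ rises by one, the surplus falls by $\min\{z_k:z\in D_b(p)\}$, by Proposition 2(i).

Working backwards gives the surplus at every query. The utility of a demanded package is its price plus the surplus. ∎

**Proof of Lemma 6:** Write $u=u_b$ and start from zero prices. By Lemma 5, it suffices to make each required package appear in a demand set.

*Type I.* There is one stage for each point $s$ of the staircase, taken in order. For $k=1,2$, set $q_{k,a}=0$ if $a\le s_k$, and $q_{k,a}=V+1$ otherwise. These prices never fall. For good 3, maintain
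$$q_{3,\gamma}\le\tau_\gamma:=u(s,\gamma)-u(s,\gamma-1),\qquad\gamma=1,\dots,\omega_3.$$
By submodularity, the targets $\tau_\gamma$ do not fall from one stage to the next.

Every demanded package has $(z_1,z_2)\le s$, and its payoff is at most that of $(s,z_3)$. The payoff of $(s,\gamma)$ is nondecreasing in $\gamma$. Hence $(s,\omega_3)$ is demanded.

If all packages $(s,\gamma)$ are demanded, the stage ends. Otherwise, for some $\gamma$, the package $(s,\gamma)$ is demanded and $(s,\gamma-1)$ is not. Then $q_{3,\gamma}<\tau_\gamma$, and the auctioneer raises $q_{3,\gamma}$ by one. Integrality preserves the inequality. The targets are at most $V$, so the stage is finite.

*Type II.* There is one stage for each $\gamma=\omega_3,\dots,0$. Set $q_{3,a}=0$ if $a\le\gamma$, and $q_{3,a}=V+1$ otherwise.

Each unit $(k,a)$ of goods 1 and 2 is crossed by exactly one step of the staircase, namely the step on which $z_k$ changes between $a-1$ and $a$. Let $\tau_{k,a}$ be the marginal utility of the unit along that step when $z_3=\gamma$. Maintain $q_{k,a}\le\tau_{k,a}$. Again the targets do not fall between stages.

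Let $E$ be the set of pairs $(\alpha,\beta)$ such that $(\alpha,\beta,\gamma)$ is demanded. It is nonempty, because the first $\gamma$ units of good 3 are free and the others are never demanded. If $E$ contains the staircase, the stage ends. Otherwise we show that the reply identifies a unit priced strictly below its target. Raising that price by one preserves the inequalities, so the stage is finite.

If $E$ contains part of the staircase, some step has exactly one endpoint in $E$. The payoffs at its endpoints differ. The unit it crosses therefore has $q_{k,a}\ne\tau_{k,a}$, and so $q_{k,a}<\tau_{k,a}$.

If $E$ misses the staircase, take a minimal $(\alpha,\beta)\in E$. The staircase meets the column $z_1=\alpha$ at an interval of heights $[\beta^-,\beta^+]$.

Suppose $\beta<\beta^-$. Units $\beta+1,\dots,\beta^-$ of good 2 are crossed in columns to the right of $\alpha$. By submodularity, their marginal utilities in column $\alpha$ are at least their targets, and hence at least their prices. It follows that $(\alpha,\beta^-)\in E$, a contradiction.

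So $\beta>\beta^+$. This implies $\alpha\ge1$, since the staircase ends at $(0,\omega_2)$. The unit $(1,\alpha)$ is crossed at height $\beta^+$. Submodularity and the minimality of $(\alpha,\beta)$ give
$$\tau_{1,\alpha}\ge u(\alpha,\beta,\gamma)-u(\alpha-1,\beta,\gamma)>q_{1,\alpha},$$
as required.

*Prescribed values.* Sort $n$ given packages by their first coordinate. By the theorem of Erdős and Szekeres (1935), a subsequence of at least $\sqrt n$ of them is weakly monotone in the second coordinate. Its projections lie on one staircase, of type I if it is nondecreasing and of type II if it is nonincreasing. Remove these packages and repeat. Since $1+2\sqrt{n-\sqrt n}\le2\sqrt n$, induction shows that $2\sqrt n$ staircases suffice. ∎

**Proof of Lemma 7:** We use a standard comparative statics fact.

(∗) *If $\Phi$ is submodular on $\Pi$ and $H$ is nonincreasing, then the least minimizer $p$ of $\Phi$ lies weakly below every minimizer $p'$ of $\Phi+H$.*

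Indeed, the optimality of $p'$ and the inequality $H(p\vee p')\le H(p')$ give $\Phi(p')\le\Phi(p\vee p')$. Submodularity then gives $\Phi(p\wedge p')\le\Phi(p)$, so $p\le p'$.

Let $p^*$ and $p^{-i}$ be the least minimizers of $\Lambda$ and $\Lambda_{-i}$ on $\Pi$. By (∗), $p^{-i}\le p^*$. By Proposition 2(i), an ascent for any of these functions can be run from the demand sets at the current price.

For each $i$, run the ascent from zero to $p^{-i}$, querying only the buyers other than $i$. Each buyer is now on $B-1$ paths, all ending weakly below $\bigvee_ip^{-i}\le p^*$. Extend one path of each buyer to this join, and then along the ascent to $p^*$. Proposition 2(ii) and Lemma 5 give an efficient assignment, its utilities and all the $F_{-i}$. ∎

**Proof of Theorem 2:** *Lower bound.* For $1\le n\le B-1$, let $t=\lceil n^{1/(K-1)}\rceil$. Choose $n$ distinct points whose first $K-1$ coordinates lie in $\{1,\dots,t\}$ and whose coordinates sum to $Kt$. Apply Lemmas 2(iii) and 3 with $N=Kt$ and $G=0$. The economy requires $n$ linear paths and has $TKtn=O(n^{K/(K-1)})$ units.

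Take $n=\min\{B-1,\lfloor cL^{1-1/K}\rfloor\}$, with $c=c(K)>0$ small enough that this supply is at most $L$. If this gives $n=0$, the claim follows because at least one path is needed.

*Upper bound.* In view of Lemma 7, it suffices to use $O(L^{1-1/K})$ paths. Let $s=\lceil L^{1/K}\rceil$. For $d\in\{0,\dots,s\}^K$, let $p(d)$ be the least minimizer on $\Pi$ of $\Lambda(p)+p\cdot d$. By (∗), $p(d)$ rises weakly as $d$ falls.

For fixed $d_2,\dots,d_K$, successive ascents find $p(d)$ for $d_1=s,\dots,0$ on one path. Thus $(s+1)^{K-1}$ paths find all the $p(d)$, including $p(0)=p^*$.

Call buyer $i$ *settled* if some $p(d)$ minimizes $\Lambda_{-i}$. The auctioneer can recognize this from the demand sets, by Proposition 2(ii). She runs one more ascent, from zero to $p^{-i}$, for each unsettled $i$. Lemma 5 then gives the Vickrey outcome. It remains to count the unsettled buyers.

Suppose $d\in D_i(p^{-i})$ and $|d|\le s$. Write
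$$\Lambda(p)+p\cdot d=\Lambda_{-i}(p)+[\pi_i(p)+p\cdot d].$$
The bracket is at least $u_i(d)$, with equality at $p^{-i}$. So $p^{-i}$ minimizes both summands, and every minimizer of their sum must do the same. In particular, $p(d)$ minimizes $\Lambda_{-i}$. Hence an unsettled buyer has $|d|>s$ for all $d\in D_i(p^{-i})$.

Choose a generic $\eta\in[\varepsilon,2\varepsilon]^K$, with $\varepsilon>0$ small. For every $p\in\Pi$, buyer $b$ then has a unique demand $d_b(p)$ at $p+\eta$, and this package minimizes $\eta\cdot z$ over $D_b(p)$. Consequently $|d_b(p)|\le2|z|$ for every $z\in D_b(p)$. By Proposition 2(ii),
$$\sum_{b\ne j}|d_b(p^{-j})|\le2L\quad\text{for every }j.\tag{5}$$

Let $\underline p=\bigwedge_jp^{-j}$. For each good $k$, choose $j_k$ with $\underline p_k=p_k^{-j_k}$. The two parts of the strong substitutes condition give
$$|d_i(p^{-i})|\le|d_i(\underline p)|\le\sum_k\big(d_i(p^{-j_k})\big)_k\le\sum_k|d_i(p^{-j_k})|.$$
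Sum over $i\notin\{j_1,\dots,j_K\}$. By (5), the total is at most $2KL$, so at most $K+2KL/s$ buyers are unsettled. The auction therefore uses at most
$$(s+1)^{K-1}+K+2KL/s=O(L^{1-1/K})$$
paths. ∎
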